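# ESTIMATING THE $L_1$-NORM OF THE SAMPLING ERROR: SHARP CONFIDENCE BALLS FOR DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ distance between a kernel density estimator and its mean is asymptotically normal with a variance that is free of the density, but about an unknown center. We determine how well this distance can be recovered from the sample. The tool is an extrapolation of the multiplier bootstrap, by analytic continuation, to samples larger than the one observed. For bounded i.i.d. variables in any separable $L_1$ space it gives confidence balls for the mean whose radius is at most $2+\varepsilon$ times the true error, plus a term of order $n^{-1/2}$. The factor 2 is optimal. For a bounded, compactly supported kernel $K$ on $\mathbf R^d$ and bandwidths with $h_n\to0$, $nh_n^d\to\infty$, the best factor valid for all densities is $2\|K\|_1/(\|K\|_1+|\int K|)$, which is 1 for nonnegative kernels. For densities on a cube, a distribution-free root-$n$ pivot exists if and only if $nh_n^{2d}\log n\to\infty$.

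*AMS subject classifications.* 60B12, 60F05, 62G07, 62G09, 62G15.
*Key words and phrases.* Kernel density estimator, $L_1$-norm, confidence ball, bootstrap, Poissonization, analytic continuation.

## 1. Introduction: The problem of the unknown centering.

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbf R^d$ with law $P$. A *kernel* will be a measurable function such that

$$\|K\|_\infty<\infty,\qquad \|K\|_1>0,\qquad K=0\ \text{ off }[-1/2,1/2]^d. \tag{1.1}$$

For $h=h_n>0$ put $K_h=h^{-d}K(\cdot/h)$ and

$$f_n=\frac1n\sum_{i=1}^nK_h(\cdot-X_i),\qquad D_n=\|f_n-Ef_n\|_1,\qquad m_n=ED_n .$$

Devroye (1991) showed that $D_n-m_n$ is of order at most $n^{-1/2}$, whatever $P$ may be. Giné, Mason and Zaitsev (2003), hereafter GMZ, proved that for $d=1$, $h_n\to0$, $nh_n^2\to\infty$ and every density, $\sqrt n(D_n-m_n)$ is asymptotically normal with mean zero and variance

$$\sigma^2(K)=\|K\|_2^2\int\operatorname{Cov}(|Z_0|,|Z_t|)\,dt>0 .$$

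Here $Z_0,Z_t$ are jointly normal, standard, with correlation $\int K(u)K(u+t)\,du/\|K\|_2^2$. Zaitsev (2003) obtained rates.

A limit law that is free of the density invites inference that is free of the density. The obstacle is $m_n$, which depends on $P$ and is of larger order than the fluctuations. Efron's bootstrap does not remove the obstacle: for some densities it underestimates $D_n$ by the factor $e$ (Example 6.1). More generally, by Giné and Zinn (1990), the bootstrap central limit theorem holds only for Donsker classes. Outside that setting, resampling gives bounds that are correct up to a constant factor. See Koltchinskii (2001), Arlot, Blanchard and Roquain (2010) and, for discrete laws, Cohen, Kontorovich and Wolfer (2020). We ask what the best factor is, and when the error can be located to within its own fluctuations.

The natural setting is wider than density estimation. Let $Y,Y_1,Y_2,\dots$ be i.i.d. in a separable space $L_1(\mu)$, with $\|Y\|_1\le1$, and write again

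$$D_n=\Big\|\frac1n\sum_{i=1}^nY_i-EY\Big\|_1,\qquad m_n=ED_n .$$

Nothing is assumed about the dependence between the coordinates of $Y$.

Let $N(\cdot)$ be a unit rate Poisson process and $\tau$ an independent standard exponential variable. For $z>0$ let $w_1,w_2,\dots$ be independent copies of $N(z\tau)-z\tau$, let $\eta$ be Poisson with mean $n/z$, and let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, all independent of each other and of the sample. With $E^*$ denoting expectation given the sample, set

$$\hat\Psi(z)=\frac1nE^*\Big\|\sum_{i\le\eta\wedge n}w_iY_{\pi(i)}\Big\|_1 . \tag{1.2}$$

This is a bootstrap estimate of $m_n$ based on about $n/z$ observations. We would like to take $z$ small, which calls for more data than we have, so we extrapolate. For integers $L\ge1$ and $J\ge12L$ let

$$z_j=2+\frac jJ,\qquad \Pi(\zeta)=\prod_{j=1}^J\frac{z_j-\zeta}{z_j+\zeta-1/L}.$$

Let $a_1,\dots,a_J$ be proportional to $1/\{z_j^5(z_j-1/L)\Pi'(z_j)\}$ and have sum 1. Our estimator is

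$$\hat m_n=\sum_{j=1}^Ja_j\hat\Psi(z_j). \tag{1.3}$$

THEOREM 1.1. *There is an absolute constant $C$ with the following property. Put $\delta=C(L^{-1/2}+e^{-J/(3L)})$. For every $n$, every $x\ge1$ and every law of $Y$ with $\|Y\|_1\le1$, with probability at least $1-4e^{-x}$,*

$$(1-\delta)D_n-Ce^{4J}\sqrt{x/n}\ \le\ \hat m_n\ \le\ (1+\delta)D_n+\min(D_n,Cm_{Ln})+Ce^{4J}\sqrt{x/n}.$$

When $\delta<1$, the left inequality gives a finite-sample confidence ball for $EY$. The right one shows that its radius is, up to small terms, never more than twice the true error. The radius is asymptotically equal to the true error if, for instance, $m_n$ is regularly varying with index in $(-1/2,0)$: let $L$ and $J/L$ tend to infinity with $J=o(\log n)$. In that case $Y$ does not satisfy the central limit theorem.

For kernel estimators the factor 2 can be replaced by

$$c(K)=\frac{2\|K\|_1}{\|K\|_1+|\int K|}\in[1,2],$$

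and by nothing smaller.

THEOREM 1.2. *Let $K$ satisfy* (1.1) *and let $Y=K_h(\cdot-X)$.*

(a) *For each $\varepsilon>0$ there are $L,J,C'$, depending only on $\varepsilon$ and $K$, such that for all $n$, $h$, $x\ge1$ and all laws $P$, with probability at least $1-4e^{-x}$,*

$$(1-\varepsilon)D_n-C'\sqrt{x/n}\le\hat m_n\le(c(K)+\varepsilon)D_n+C'\sqrt{x/n}.$$

(b) *If $h_n\to0$, there are statistics $r_n$ such that, for every $c>c(K)$,*

$$\Pr\{D_n\le r_n\le cD_n\}\to1\qquad\text{for every density.} \tag{1.4}$$

(c) *If $h_n\to0$, $nh_n^d\to\infty$ and $c<c(K)$, no statistics satisfy* (1.4).

So, for such bandwidths, $D_n$ can be estimated with ratio tending to 1 for all densities exactly when $K$ has constant sign. Kernels with $\int K=0$ show that the factor 2 in Theorem 1.1 is optimal. Taking $K\ge0$ and $P$ on a widely spaced lattice in (a) gives the factor 1 for the total variation error of the empirical distribution on a countable set.

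The next theorem answers the second-order question.

THEOREM 1.3. *Let $K$ satisfy* (1.1) *and let $h_n\to0$. The following are equivalent.*

(i) $nh_n^{2d}\log n\to\infty$.

(ii) *There are statistics $r_n$ and a probability law $\mathcal L$ on $\mathbf R$ such that $\sqrt n(D_n-r_n)$ converges in distribution to $\mathcal L$ for every density vanishing off $[0,1]^d$.*

*Under* (i), *with $L=\l\lceil(\log n)/400\rceil$ and $J=12L$, every density with bounded support satisfies*

$$\sqrt n\,(D_n-\hat m_n)\xrightarrow{d}N(0,\sigma^2(K)). \tag{1.5}$$

*If all densities on $\mathbf R^d$ are admitted,* (ii) *fails for every bandwidth sequence.*

By (1.5), the ball with center $f_n$ and radius $\hat m_n+t\sigma(K)/\sqrt n$ covers $Ef_n$ with probability tending to $\Pr\{Z_0\le t\}$. No smoothness or boundedness of the density is needed. The condition $nh_n^2\to\infty$ of GMZ is the one under which their normal approximation to the centering is accurate enough (see their Lemma 6.3). Theorem 1.3 shows that, for inference, it can be relaxed by exactly one logarithm.

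The same argument has a consequence of a different kind.

THEOREM 1.4. *Let $\varepsilon>0$ and $n\ge2$. Define $\hat t_n$ by* (1.2) *and* (1.3), *with multipliers $z\tau$ in place of $N(z\tau)-z\tau$, $L=\lceil\varepsilon(\log n)/48\rceil$ and $J=12L$. For every law of $Y$ with $\|Y\|_1\le1$,*

$$E\big|\hat t_n-\|EY\|_1\big|\le C_\varepsilon\big(m_{\lceil n\log n\rceil}+n^{-1/2+\varepsilon}\big).$$

A gain from $n$ to $n\log n$ observations is known in special models. For Gaussian models see Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For multinomial models see Valiant and Valiant (2011), Jiao, Han and Weissman (2018) and Hao and Orlitsky (2020). These are the closest results known to us, and they rest on polynomial approximation within a one-parameter family of coordinate laws. Theorem 1.4 shows that the gain is a property of the space $L_1$ itself. It applies, for example, to $\|K_h*(P-Q)\|_1$ for any integrable $K$ in any dimension. Distribution-free confidence bounds for this last quantity were recently given by Hore and Barber (2026).

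Extrapolation in the sample size goes back to Good and Toulmin (1956), and was pushed to a logarithmic factor for the number of unseen species by Orlitsky, Suresh and Wu (2016). Bickel and Yahav (1988) extrapolated the bootstrap, and exponential weights are those of Rubin (1981). The new point is that, with these weights, the mean $L_1$-norm of a Poissonized bootstrap sum is holomorphic in the whole half-plane $\operatorname{Re}z>0$, with bounds that do not depend on the dimension or on the law.

All our confidence statements concern $Ef_n$; the bias is not treated. No attempt has been made to obtain constants of practical size.

Section 2 establishes the analytic continuation for real variables. Section 3 proves Theorems 1.1 and 1.4. The positive parts of Theorems 1.2 and 1.3 are proved in Sections 4 and 5, and the negative parts in Section 6. The letters $c,C$ denote positive constants, which are absolute in Sections 2 and 3.

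## 2. Analytic continuation of Poissonized sums.

Fix a finite measure $\nu$ on $\mathbf R$ with $\int|y|\,d\nu<\infty$. A *sum of intensity $\lambda$ with multipliers $\xi$* is a variable $\sum\xi_iy_i$, where $\{y_i\}$ is a Poisson process with mean measure $\lambda\nu$ and the $\xi_i$ are independent copies of $\xi$, independent of the process. Put $q(\lambda)=E(\sum y_i^2)^{1/2}$. We shall use the identity

$$E|Z|=\frac1\pi\int_{\mathbf R}\big(1-\operatorname{Re}Ee^{itZ}\big)\frac{dt}{t^2}. \tag{2.1}$$

With standard normal multipliers it gives

$$q(\lambda)=\frac1{\sqrt{2\pi}}\int_{\mathbf R}\Big[1-\exp\Big\{-\lambda\int(1-e^{-t^2y^2/2})\,d\nu\Big\}\Big]\frac{dt}{t^2}. \tag{2.2}$$

Thus $q$ is nondecreasing and concave, with $q(0)=0$. Consequently $V(\alpha)=\alpha q(1/\alpha)$ is nondecreasing and $V(\alpha)/\alpha$ is nonincreasing.

If $Z$ is a sum of intensity $\lambda$ with multipliers $\xi$, then

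$$E|Z-EZ|\le C(E\xi^2)^{1/2}q(\lambda),\qquad\text{and}\qquad E|Z-EZ|\ge cq(\lambda)\ \text{ if }\xi\equiv1. \tag{2.3}$$

Indeed, if $Z'$ is an independent copy, then $E|Z-EZ|\le E|Z-Z'|\le2E|Z-EZ|$. The difference $Z-Z'$ is a sum of intensity $2\lambda$ with random signs, so Khinchin's and Jensen's inequalities give (2.3).

We treat two cases together.

- *Centered case:* the multipliers are $N(\zeta\tau)-\zeta\tau$, and $u(t)=1-e^{it}+it$.
- *Uncentered case:* the multipliers are $\zeta\tau$, and $u(t)=-it$.

In both cases $\operatorname{Re}u\ge0$, $|u(t)|\le2|t|$, and the multipliers have characteristic function $1/(1+\zeta u)$. For $\zeta>0$ let $F(\zeta)$ be the mean absolute value of the sum of intensity $1/\zeta$ with these multipliers. That sum has characteristic function $e^{-\psi_\zeta}$, where

$$\psi_\zeta(t)=\int u_\zeta(ty)\,d\nu(y),\qquad u_\zeta=\frac u{1+\zeta u}.$$

For complex $\zeta$ we write $\alpha=\operatorname{Re}\zeta$ and $\rho=|\zeta|/\alpha$.

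LEMMA 2.1. *In both cases $F$ extends holomorphically to $\{\alpha>0\}$, and*

$$|F'(\zeta)|\le C\rho^2V(\alpha)/\alpha .$$

PROOF. Let $\alpha>0$. Since $\operatorname{Re}u\ge0$, we have $|1/\zeta+u|\ge\alpha/|\zeta|^2$, and $|1/u+\zeta|\ge\alpha$ when $u\ne0$. These inequalities and a direct computation give

$$|u_\zeta|\le\min(\rho|u|,1/\alpha),\qquad \operatorname{Re}u_\zeta=\alpha|u_\zeta|^2+\frac{\operatorname{Re}u}{|1+\zeta u|^2}. \tag{2.4}$$

As $\partial_\zeta u_\zeta=-u_\zeta^2$, differentiating (2.1) for real $\zeta$ yields

$$F'(\zeta)=-\frac1\pi\int_{\mathbf R}\Big(\int u_\zeta(ty)^2\,d\nu\Big)e^{-\psi_\zeta(t)}\frac{dt}{t^2}. \tag{2.5}$$

By (2.4), on compact subsets of the half-plane the integrand is dominated by a multiple of $t^{-2}\int\min(1,t^2y^2)\,d\nu$, which is integrable. This justifies the differentiation and shows that (2.5) is holomorphic in the half-plane. Its primitive extends $F$.

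Put $\omega(t)=\int|u_\zeta(ty)|^2d\nu$. By (2.4),

$$\omega e^{-\operatorname{Re}\psi_\zeta}\le\omega e^{-\alpha\omega}\le\frac1\alpha\min(1,\alpha\omega)\le\frac{4\rho^2}\alpha\min\Big(1,\frac1\alpha\int\min(1,\alpha^2t^2y^2)\,d\nu\Big).$$

By (2.2) and a change of variable, the integral of the last minimum against $dt/t^2$ is at most $CV(\alpha)$. $\square$

The rest of this section concerns the centered case. Let $S$ be the sum of intensity 1 with multipliers 1, minus its mean. For $0<\zeta\le1$ put $\zeta'=\zeta/(1+\zeta)$. Let $R_\zeta$ be an independent sum of intensity $1/\{\zeta(1+\zeta)\}$ with multipliers $\zeta'\tau$, minus its mean.

LEMMA 2.2. *For $0<\zeta\le1$,*

$$\big|F(\zeta)-E|S-R_\zeta|\big|\le C\sqrt\zeta\,E|S|, \tag{2.6}$$

$$E|S|\le E|S-R_\zeta|\le2\int|y|\,d\nu, \tag{2.7}$$

$$E|R_\zeta|\le\min\big\{(1+C\sqrt\zeta)E|S|,\ CV(\zeta)\big\}. \tag{2.8}$$

PROOF. We begin with a coupling. Let $Z$ be a sum of intensity $\beta\in[1-C\zeta,1]$ with multipliers $1+\xi$, where $E\xi^2\le C\zeta$. By inserting zero multipliers we may regard $Z$ as a sum of intensity 1 whose multipliers differ from 1 by at most $C\sqrt\zeta$ in $L_2$. By (2.3), $Z$ can therefore be coupled with $S$ so that

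$$E|Z-EZ-S|\le C\sqrt\zeta\,E|S|. \tag{2.9}$$

The sum defining $F(\zeta)$ has mean zero. Split it according to whether $N(\zeta\tau)$ vanishes; the two parts are independent. The variable $N(\zeta\tau)$ is geometric with mean $\zeta$.

The event $N(\zeta\tau)=0$ has probability $1/(1+\zeta)$, and conditionally on it $\zeta\tau$ is exponential with mean $\zeta'$. So this part, once centered, is distributed as $-R_\zeta$.

The other part has intensity $1/(1+\zeta)$. Given $N(\zeta\tau)\ge1$, the variable $N(\zeta\tau)-1$ has second moment $\zeta+2\zeta^2$, and $\zeta\tau$ has second moment at most $C\zeta^2$. Hence (2.9) applies and gives (2.6).

The left side of (2.7) is Jensen's inequality. For the right side put $\beta=(1+\zeta)^{-2}$. Before centering, the two sums in $S-R_\zeta$ have mean absolute values at most $\int|y|\,d\nu$ and $\beta\int|y|\,d\nu$. Their means differ by $(1-\beta)\int y\,d\nu$. Add the three contributions.

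The second bound in (2.8) follows from (2.3). For the first, replace the multipliers $\zeta'\tau$ by $N(\zeta'\tau)$. By conditional Jensen this can only increase the mean absolute deviation. After the zero multipliers are discarded, the new sum has intensity $(1+\zeta)^{-2}(1+\zeta')^{-1}$ and is of the type covered by (2.9). $\square$

For bounded jumps there is a bound which does not grow with $\nu$. It is responsible for the logarithm in Theorem 1.3.

LEMMA 2.3. *If $\nu$ is carried by $[-\kappa,\kappa]$, then in the centered case*

$$|F'(\zeta)|\le C\kappa\rho^2(1+\alpha^{-1/2}).$$

*Consequently $|F(\zeta)-E|S||\le C\kappa\sqrt\zeta$ for $0<\zeta\le1$.*

PROOF. By scaling let $\kappa=1$. Put $v=\int y^2d\nu$, which we may suppose positive, and $U(t)=\int(1-\cos ty)\,d\nu$. For every interval $I$ of length 1,

$$\int_Ie^{-U(t)/9}dt\le Cv^{-1/2}. \tag{2.10}$$

This is a familiar step in the theory of concentration functions [Esseen (1968)]. To prove it, apply Jensen's inequality to the probability measure $y^2d\nu/v$. Then use the bound $(1-\cos ty)/y^2\ge c\operatorname{dist}(t,(2\pi/y)\mathbf Z)^2$, noting that this lattice has spacing at least $2\pi$.

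Since $|u(t)|\le\min(2|t|,t^2/2)$, we have $\omega(t)\le4\rho^2v\min(t^2,t^4)$. For $|t|\le1/|\zeta|$ we have $|1+\zeta u(ty)|\le3$, so (2.4) gives $\operatorname{Re}\psi_\zeta\ge\alpha\omega+U/9$. We divide the integral (2.5) into three ranges.

- The range $|t|>1/|\zeta|$ contributes at most $C\rho$, because $\omega e^{-\alpha\omega}\le1/\alpha$.
- On $|t|\le\min(1,1/|\zeta|)$ we have $U(t)\ge cvt^2$. The integrand is at most $C\rho^2vt^2e^{-cvt^2}\le C\rho^2$.
- By (2.10), the remaining range contributes at most
$$Cv^{-1/2}\sum_{j\ge1}\min\Big(\frac1{\alpha j^2},\,\rho^2v\Big)\le C\rho\,\alpha^{-1/2}.$$

This proves the first assertion. Since $V(\zeta)\le\sqrt{\zeta v}$, Lemma 2.2 shows that $F(\zeta)\to E|S|$ as $\zeta\downarrow0$. Integration along the real axis gives the second assertion. $\square$

## 3. Extrapolation: proof of Theorems 1.1 and 1.4.

Write $\zeta_0=1/L$ and $\ell=\{\operatorname{Re}\zeta=\zeta_0/2\}$. The following is an interpolation formula of Carleman type.

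LEMMA 3.1. *The weights $a_j$ are well defined and $\sum|a_j|\le e^{4J}$. Let $G$ be holomorphic in a neighborhood of $\{\operatorname{Re}\zeta\ge\zeta_0/2\}$ and $O(|\zeta|^4)$ on that set. Then*

$$\Big|\sum_ja_jG(z_j)-G(\zeta_0)\Big|\le2e^{-J/(3L)}\sup_{\zeta\in\ell}\Big(\frac{\zeta_0}{|\zeta|}\Big)^4|G(\zeta)-G(\zeta_0)|.$$

PROOF. On $\ell$ we have $|\Pi|=1$ and $|\zeta-\zeta_0|=|\zeta|$. Also $|\Pi|\to1$ at infinity, and

$$0<\Pi(\zeta_0)\le(1-\zeta_0/3)^J\le e^{-J/(3L)}.$$

Apply the residue theorem, to the right of $\ell$, to

$$G(\zeta)\Big(\frac{\zeta_0}\zeta\Big)^5\frac{\Pi(\zeta_0)}{\Pi(\zeta)(\zeta-\zeta_0)}.$$

Put $b_j=-(\zeta_0/z_j)^5\Pi(\zeta_0)/\{\Pi'(z_j)(z_j-\zeta_0)\}$. Since $\int_\ell\zeta_0|\zeta|^{-2}|d\zeta|=2\pi$, we obtain

$$\Big|G(\zeta_0)-\sum_jb_jG(z_j)\Big|\le e^{-J/(3L)}\sup_{\ell}\,(\zeta_0/|\zeta|)^4|G|. \tag{3.1}$$

The choice $G=1$ gives $|1-\sum b_j|\le16e^{-4}<1/2$. Thus $a_j=b_j/\sum_ib_i$ is well defined, and (3.1) applied to $G-G(\zeta_0)$ gives the stated inequality.

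Finally, $|b_j|\le1/|\Pi'(z_j)|\le6^JJ^{J-1}/\{(j-1)!(J-j)!\}$. Hence $\sum|a_j|\le2(12e)^J\le e^{4J}$. $\square$

Choose a jointly measurable version of $Y$, and let $\nu_s$ be $n$ times the law of $Y(s)$. Attach a subscript $s$ to the objects of Section 2 formed with $\nu_s$, and put

$$\Psi(\zeta)=\frac1n\int F_s(\zeta)\,d\mu(s),\qquad \bar m(\lambda)=\frac1\lambda E\Big\|\sum_{i\le N(\lambda)}Y_i-\lambda EY\Big\|_1 .$$

For integers $k\ge1$,

$$|\bar m(k)-m_k|\le E|N(k)-k|/k\le k^{-1/2}. \tag{3.2}$$

By (2.3), $n^{-1}\int V_s(\alpha)\,d\mu$ lies between two constant multiples of $\bar m(n/\alpha)$. In particular

$$cA^{-1}\bar m(\lambda)\le\bar m(A\lambda)\le C\bar m(\lambda),\qquad A\ge1. \tag{3.3}$$

By Lemma 2.1, $\Psi$ is holomorphic in the right half-plane and $|\Psi'(\zeta)|\le C\rho^2\alpha^{-1}\bar m(n/\alpha)$. Since $\bar m\le2$, the growth condition of Lemma 3.1 holds. Integrating along the segment from $\zeta_0$ to $\zeta\in\ell$ gives

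$$|\Psi(\zeta)-\Psi(\zeta_0)|\le C(|\zeta|/\zeta_0)^3\,\bar m(Ln).$$

For $z\in[2,3]$, the number $\Psi(z)$ is the mean of the norm in (1.2), divided by $n$, when $\eta$ independent observations are used in place of $\eta\wedge n$. As $E|w_1|\le3$, it follows that

$$|E\hat\Psi(z)-\Psi(z)|\le3E(\eta-n)_+/n\le Ce^{-cn}.$$

Changing one observation changes $\hat\Psi(z)$ by at most $6/n$. So in both cases Lemma 3.1 and the bounded differences inequality [McDiarmid (1989)] show that $T=\sum a_j\hat\Psi(z_j)$ satisfies

$$|ET-\Psi(1/L)|\le Ce^{-J/(3L)}\bar m(Ln)+Ce^{4J-cn}, \tag{3.4}$$

$$\Pr\{|T-ET|>Ce^{4J}\sqrt{x/n}\}\le2e^{-x}. \tag{3.5}$$

The same inequality and (3.2) give

$$\Pr\{|D_n-\bar m(n)|>C\sqrt{x/n}\}\le2e^{-x},\qquad x\ge1. \tag{3.6}$$

PROOF OF THEOREM 1.1. Put $\Theta_L=n^{-1}\int E|S_s-R_{1/L,s}|\,d\mu$, and note that $\bar m(n)=n^{-1}\int E|S_s|\,d\mu$. By (2.6), (3.3) and (3.4),

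$$|E\hat m_n-\Theta_L|\le C\big(L^{-1/2}+e^{-J/(3L)}\big)\bar m(n)+Ce^{4J-cn}. \tag{3.7}$$

By (2.7) and (2.8),

$$\bar m(n)\le\Theta_L\le\bar m(n)+\min\big\{(1+CL^{-1/2})\bar m(n),\ C\bar m(Ln)\big\}. \tag{3.8}$$

Combine these bounds with (3.2), (3.5) and (3.6). $\square$

PROOF OF THEOREM 1.4. In the uncentered case the sum defining $F_s(\zeta)$ has mean $nEY(s)$. So (2.3) gives $|\Psi(1/L)-\|EY\|_1|\le C\bar m(Ln)$. With the stated $L$ and $J$ we have $e^{4J}\le e^{48}n^\varepsilon$, and (3.3) gives $\bar m(Ln)\le C_\varepsilon\bar m(\lceil n\log n\rceil)$. Now apply (3.2), (3.4) and (3.5). $\square$

## 4. Proof of parts (a) and (b) of Theorem 1.2.

From now on constants may depend on $K$ and $d$. By homogeneity we assume $\|K\|_1=1$, and we write $k_0=|\int K|$, so that $c(K)=2/(1+k_0)$. Neither $D_n$ nor $\hat m_n$ changes when the data and the bandwidth are dilated together. In the two lemmas we therefore take $h=1$.

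Partition $\mathbf R^d$ into unit cubes $Q_j$, and put

$$\lambda_j=nP(Q_j),\qquad \Xi=\sum_j\min\big(\lambda_j,\sqrt{\lambda_j}\big).$$

LEMMA 4.1. $n\bar m(n)\ge c\,\Xi$.

PROOF. Let $\{X_i\}$ be a Poisson process with mean measure $nP$, with $N_j$ points in $Q_j$. At almost every $x$, at most $2^d$ cubes contribute to $\sum_iK^2(x-X_i)$. By (2.3) and Minkowski's inequality,

$$n\bar m(n)\ge c\sum_jE\int\Big(\sum_{X_i\in Q_j}K^2(x-X_i)\Big)^{1/2}dx\ge c\sum_jE\sqrt{N_j}\ge c\,\Xi.\qquad\square$$

LEMMA 4.2. *As $L\to\infty$, $\Theta_L\le(c(K)+o(1))\bar m(n)$, uniformly in $n$, $h$ and $P$.*

PROOF. Fix a small $\varepsilon>0$. By the pigeonhole principle there is an integer $1\le i\le\lceil1/\varepsilon\rceil$ such that the $\lambda_j$ lying in $(\varepsilon^{i+1},\varepsilon^i]$ have sum at most $\varepsilon\Xi$.

Call $Q_j$ *dense* if $\lambda_j>\varepsilon^i$. Call it *sparse* if $\lambda_j\le\varepsilon^{i+1}$ and it touches no dense cube. Every dense cube contributes at least $\varepsilon^i$ to $\Xi$. So the cubes of neither kind have total $nP$-mass at most $(1+3^d)\varepsilon\Xi$. Deleting this mass from the mean measure changes $n\Theta_L$ and $n\bar m(n)$ by at most $C\varepsilon\Xi$.

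After the deletion, the dense and the sparse cubes contribute on essentially disjoint sets of $x$, and we treat them separately.

The contribution of a cube $Q_j$ to $R_{1/L,x}$ has variance at most $C\lambda_j/L$, and it vanishes outside a set of volume $2^d$. Hence, on the dense part,

$$\int E|S_x-R_{1/L,x}|\,dx-\int E|S_x|\,dx\le CL^{-1/2}\sum_{\rm dense}\sqrt{\lambda_j}\le C(L\varepsilon^i)^{-1/2}\,\Xi .$$

Let the sparse cubes have total mass $M$. On the sparse part, (2.7) gives $\int E|S_x-R_{1/L,x}|\,dx\le2M$. There the mass $\Lambda=\nu_x(\mathbf R\setminus\{0\})$ is at most $2^d\varepsilon$. Put $b(x)=\int y\,d\nu_x$. Keeping only the configurations with no nonzero point or with exactly one, we find

$$E|S_x|\ge e^{-\Lambda}\Big\{(1-\Lambda)|b(x)|+\int|y|\,d\nu_x\Big\}.$$

Now $\int|b(x)|\,dx\ge k_0M$ and $\iint|y|\,d\nu_x\,dx=M$. So the sparse part of $\int E|S_x|\,dx$ is at least $(1-C\varepsilon)(1+k_0)M$.

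Adding the two parts and using Lemma 4.1 gives

$$\Theta_L\le\big\{c(K)+C\varepsilon+C(L\varepsilon^{\lceil1/\varepsilon\rceil})^{-1/2}\big\}\bar m(n).$$

Let $L\to\infty$ and then $\varepsilon\to0$. $\square$

Part (a) follows from Lemma 4.2, the left side of (3.8), and (3.5)–(3.7). Choose first $L$ and then $J$ large.

For part (b), return to the original scale and let $P$ have a density $f$. The cubes of side $h$ with probability above $Ah^d$ have total volume at most $1/A$. For a suitable $A=A(f)$ their total probability is therefore at most $1/2$, for every $h$. Applying Lemma 4.1 and counting only the other cubes, we get

$$\sqrt n\,\bar m(n)\ge c_f\,\beta_n,\qquad\beta_n=\min\big(\sqrt n,\,h_n^{-d/2}\big)\to\infty .$$

Let $L\to\infty$ and $J/L\to\infty$ so slowly that $e^{4J}\le\beta_n^{1/2}$ for large $n$. With $\delta$ as in Theorem 1.1, put

$$r_n=\big(1+\sqrt\delta+\beta_n^{-1/4}\big)\hat m_n .$$

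The deviations in (3.5) and (3.6) are $O_P(\beta_n^{-1/2})\bar m(n)$. Thus (3.7), (3.8) and Lemma 4.2 yield (1.4). $\square$

## 5. Proof of the sufficiency part of Theorem 1.3.

PROPOSITION 5.1. *If $P$ is carried by a cube of side $A$ and $h\le1$, then*

$$E|\hat m_n-\bar m(n)|\le C_A\Big(\frac1{nh^d\sqrt L}+\frac{e^{4J}}{nh^{d/2}}\Big).$$

PROOF. Dilate so that the bandwidth is 1. Then only $x$ in a set of volume $C_Ah^{-d}$ contribute, and all jumps are bounded by $\kappa=\|K\|_\infty$. By Lemma 2.3,

$$|\Psi(\zeta_0)-\bar m(n)|\le\frac{C_A}{nh^d\sqrt L},\qquad |\Psi(\zeta)-\Psi(\zeta_0)|\le\frac{C_A}{nh^d\sqrt L}\Big(\frac{|\zeta|}{\zeta_0}\Big)^3,\quad\zeta\in\ell .$$

So Lemma 3.1 bounds the bias by $C_A/(nh^d\sqrt L)+Ce^{4J-cn}$. It remains to show that $\operatorname{Var}\hat\Psi(z)\le C_An^{-2}h^{-d}$ for $z\in[2,3]$.

Continue the sequence $X_{\pi(1)},\dots,X_{\pi(n)}$ with fresh observations. Its first $\eta$ terms form a Poisson process $\{X'_i\}$. Put

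$$\phi_x=E_w\Big|\sum_iw_iK(x-X'_i)\Big|,\qquad H_x=\sum_iK^2(x-X_i'),$$

where $E_w$ integrates out the multipliers. Up to an error of $L_2$-norm $Ce^{-cn}$, $\hat\Psi(z)$ is a conditional expectation of $n^{-1}\int\phi_x\,dx$.

We use the $L_1$ form of the Berry–Esseen theorem [Chen, Goldstein and Shao (2011), Chapter 3]. For a sum of independent centered variables with variance $s^2$, the mean absolute value differs from $s\sqrt{2/\pi}$ by at most $Cs^{-2}$ times the sum of the third absolute moments. Since $Ew_1^2=z$, this gives $|\phi_x-\sqrt{2zH_x/\pi}|\le C\kappa$. Moreover

$$\operatorname{Var}\sqrt{H_x}\le\operatorname{Var}(H_x)/EH_x\le\kappa^2 .$$

Hence $\operatorname{Var}\phi_x\le C$. As $\phi_x$ and $\phi_{x'}$ are independent when $|x-x'|_\infty>1$, the variance of $\int\phi_x\,dx$ is at most $C_Ah^{-d}$. $\square$

We also need the theorem of GMZ in dimension $d$ and under a weaker bandwidth condition. The first half of the proof follows their Poissonization argument.

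LEMMA 5.2. *If $P$ has a density $f$ with bounded support, $h_n\to0$ and $nh_n^d\to\infty$, then*

$$\sqrt n\,(D_n-\bar m(n))\xrightarrow dN(0,\sigma^2(K)).$$

PROOF. Put $\Delta_j=\sum_{i\le j}K_h(\cdot-X_i)-nK_h*f$ and $G_j=\|\Delta_j\|_1$. Let $\eta$ now be an independent Poisson variable with mean $n$. Then $G_n=nD_n$ and $EG_\eta=n\bar m(n)$.

*The Poissonized statistic.* With $W=\sqrt{h^d/n}\,\Delta_\eta$,

$$\frac1n\operatorname{Var}G_\eta=\int\!\!\int_{|t|_\infty\le1}\operatorname{Cov}\big(|W(x)|,|W(x+ht)|\big)\,dt\,dx .$$

At a Lebesgue point $x$ of $f$, the pair $(W(x),W(x+ht))$ converges in law, together with its second moments, to $\sqrt{f(x)}\,\|K\|_2(Z_0,Z_t)$. The covariance is dominated by $Ch^{-d}P(x+[-2h,2h]^d)$, which converges in $L_1(dx)$. So $n^{-1}\operatorname{Var}G_\eta\to\sigma^2(K)$.

The integrals $\xi_j$ of $|\Delta_\eta|-E|\Delta_\eta|$ over the cubes of a grid of mesh $h$ form a 1-dependent random field. Let $p_j$ be the probability of the concentric cube of side $2h$. Minkowski's inequality and the Poisson form of Rosenthal's inequality (GMZ, Lemma 2.3) give $E|\xi_j|^3\le C\{(np_j)^{3/2}+np_j\}$. Therefore

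$$n^{-3/2}\sum_jE|\xi_j|^3\le C\big(\max_jp_j^{1/2}+n^{-1/2}\big)\to0 .$$

By Lyapunov's theorem for $m$-dependent fields [Chen and Shao (2004)], $(G_\eta-EG_\eta)/\sqrt n$ has the stated limit.

*De-Poissonization.* Fix $A$ and consider $j$ with $|j-n|\le A\sqrt n$. The increments $G_{j+1}-G_j$ are bounded by 1. Their conditional means $d_j$, given $X_1,\dots,X_j$, satisfy

$$\Big|d_j-\int(K_h*f)\operatorname{sgn}\Delta_j\Big|\le2\int(|K|_h*f)\,I\{|\Delta_j|\le\kappa h^{-d}\}.$$

The two convolutions converge in $L_1$ to multiples of $f$. Take distinct Lebesgue points $x,x'$ at which $f$ is positive. Along any sequence of admissible $j$, the pair $\sqrt{h^d/n}\,(\Delta_j(x),\Delta_j(x'))$ converges to a pair of independent, centered, nondegenerate normal variables. By dominated convergence, uniformly in $j$,

$$E\Big(\int f\operatorname{sgn}\Delta_j\Big)^2\to0,\qquad\int f\,\Pr\{|\Delta_j|\le\kappa h^{-d}\}\to0 .$$

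Thus $\max_jE|d_j|\to0$. The martingale part of $G_j$ oscillates by $O_P(n^{1/4})$ over this range. Hence $\max_j|G_j-G_n|=o_P(\sqrt n)$. Since $A$ is arbitrary, $G_\eta-G_n=o_P(\sqrt n)$. $\square$

Now assume (i), and choose $L$ and $J$ as in Theorem 1.3. Then $h^{-d}=o(\sqrt{n\log n})$ and $e^{4J}\le Cn^{3/25}$. Both terms in Proposition 5.1 are therefore $o(n^{-1/2})$. With Lemma 5.2 this proves (1.5), and hence (ii). $\square$

## 6. Lower bounds: completion of the proofs of Theorems 1.2 and 1.3.

Both assertions concern a fixed density as $n\to\infty$. We therefore combine infinitely many testing problems into one random density, as in the slow convergence theorems of Devroye and Györfi (1985).

Start with the uniform law $P_0$ on $[0,1/4]^d$ and put

$$P_k=(1-|\mu_k|)P_{k-1}+\mu_k .$$

Here $\mu_k$ is a random absolutely continuous measure of total mass $|\mu_k|$. Its distribution depends on a fair sign $\theta_k$, and the pairs $(\theta_k,\mu_k)$ are independent. We shall choose deterministic sample sizes $n_k\uparrow\infty$ such that always

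$$|\mu_{k+1}|\le2^{-k}/n_k. \tag{6.1}$$

Then $P_k$ converges in total variation to a random law $P$ with a density, and $\|P-P_k\|=o(1/n_k)$. At sample size $n_k$ we may therefore replace $P$ by $P_k$. The samples agree with probability tending to 1, and $Ef_n$ changes by $o(1/n_k)$ in $L_1$.

Suppose that (1.4), or the convergence in Theorem 1.3(ii), holds for every value of $P$. By bounded convergence it then holds along $n_k$ under the mixture, conditionally on either value of $\theta_k$, since each value has probability $1/2$. In what follows $n=n_k$, $h=h_{n_k}$, and limits are taken as $k\to\infty$.

PROOF OF THEOREM 1.2(c). Inductively, $P_{k-1}$ is carried by a deterministic bounded set. Choose $\varepsilon_k>0$ as small as (6.1) requires. Under $P_{k-1}$ we have $m_n\le C_k(nh^d)^{-1/2}$. So we can choose $n$ such that this bound and $n^{-1/2}$ are both at most $\varepsilon_k/k$.

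Put $M=kn^2$. Let $\Gamma$ be a very large cube far from the support of $P_{k-1}$, and let $\mu_k=\varepsilon_kQ$, where:

- if $\theta_k=-1$, $Q$ is uniform on $\Gamma$;
- if $\theta_k=+1$, $Q$ is the equal mixture of the uniform laws on $M$ very small cubes, whose centers are independent and uniform on $\Gamma$.

In the second case the probability that a small cube is sampled twice is at most $n^2/M\to0$. Hence, if $\Gamma$ is large enough and the small cubes are small enough, the following hold.

1. The laws of the sample given $\theta_k=+1$ and $\theta_k=-1$ are at total variation distance $o(1)$.
2. $\|K_h*Q\|_1$ tends in probability to $k_0$ if $\theta_k=-1$, and to 1 if $\theta_k=+1$.
3. With probability tending to 1, the kernels centered at the observations drawn from $Q$ have disjoint supports, and the integral of $|K_h*Q|$ over these supports is $o(1)$.

The number of observations drawn from $Q$ is $n\varepsilon_k(1+o_P(1))$. By the choice of $n$, the component $P_{k-1}$ contributes $o_P(\varepsilon_k)$ to $D_n$. Therefore, in probability,

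$$D_n/\varepsilon_k\to1+k_0\quad\text{if }\theta_k=-1,\qquad D_n/\varepsilon_k\to2\quad\text{if }\theta_k=+1 .$$

If (1.4) held with $c(1+k_0)<2$, then $r_n/\varepsilon_k$ would determine $\theta_k$ with probability tending to 1. This contradicts property 1. $\square$

EXAMPLE 6.1. Let $K\ge0$ and take every $\theta_k=-1$ above. Then $D_n=(2+o_P(1))\varepsilon_k$. Let $B_1,\dots,B_n$ be the multinomial weights of Efron's bootstrap. The isolated observations contribute $n^{-1}\sum|B_i-1|=(2/e+o_P(1))\varepsilon_k$ to the bootstrap version of $D_n$. The conditional mean of the contribution of the other observations is at most $n^{-1}\|(\sum Y_i^2)^{1/2}\|_1$, the sum being over those observations. This is $o_P(\varepsilon_k)$ by the same variance bound as for $m_n$. So for this density the bootstrap ball of any fixed level has coverage tending to 0 along $n_k$.

The second lower bound exploits a small periodic term in the mean absolute deviation of a Poisson variable. Let $g$ be the gamma density with shape $a$ and scale 1. Let $g_\pm$ be the probability densities proportional to $g(\lambda)(1\pm\cos2\pi\lambda)$.

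LEMMA 6.2. *Let $\lambda$ have density $g_\pm$, and given $\lambda$ let $N$ be Poisson with mean $\lambda$. As $a\to\infty$:*

1. *the two laws of $N$ are at total variation distance $O(5^{-a})$;*
2. *$E_\pm\lambda=a+O(5^{-a})$ and $\operatorname{Var}_\pm\lambda=O(a)$;*
3. *$\gamma_\pm=E_\pm|N-\lambda|$ satisfy $\gamma_--\gamma_+\sim c_0a^{-1/2}$, with $c_0>0$.*

PROOF. We have $\int e^{-z\lambda}g(\lambda)\,d\lambda=(1+z)^{-a}$ and $|1+2\pi i|>6$. So the normalizing constants are $1+O(6^{-a})$, and assertion 2 follows. Assertion 1 follows from

$$\sum_{j\ge0}\Big|\int\frac{e^{-\lambda}\lambda^j}{j!}e^{2\pi i\lambda}g(\lambda)\,d\lambda\Big|=\sum_{j\ge0}\binom{a+j-1}j|2-2\pi i|^{-a-j}=(|2-2\pi i|-1)^{-a}\le5^{-a}.$$

For assertion 3, put $I=\int E(|N-\lambda|\mid\lambda)\cos(2\pi\lambda)g(\lambda)\,d\lambda$. Then $\gamma_--\gamma_+=-2I+o(a^{-1/2})$. The function $u(t)=1-e^{it}+it$ satisfies $u(t)\pm2\pi i=u(t\pm2\pi)$. So (2.1) gives

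$$I=\frac1\pi\int_0^\infty\operatorname{Re}\Big[2(1+2\pi i)^{-a}-\{1+u(t-2\pi)\}^{-a}-\{1+u(t+2\pi)\}^{-a}\Big]\frac{dt}{t^2}.$$

For $t\le1$ the real part of the bracket is $O(a5^{-a}t^2)$. Further, $|1+u(s)|>1$ for $s\ne0$, this modulus tends to infinity with $|s|$, and $u(s)=s^2/2+O(|s|^3)$. By Laplace's method only a neighborhood of $t=2\pi$ matters, and

$$I\sim-\frac1{4\pi^3}\sqrt{\frac{2\pi}a}.\qquad\square$$

PROOF OF THE NECESSITY PART OF THEOREM 1.3. Suppose that (i) fails. Then $h_n^{-d}\ge c\sqrt{n\log n}$ along a subsequence, from which we select the $n_k$.

Inductively, $P_{k-1}$ is carried by a deterministic finite union of cubes in $[0,1]^d$, of total volume at most $1/2$. For large $n$ we can place

$$M=\lfloor c'\sqrt{n\log n}\rfloor$$

points in $[0,1]^d$ at sup-distance at least $2h$ from each other, from that union and from the boundary. The constant $c'>0$ does not depend on $k$.

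Around each point put a cube of side at most $h/2$. Take these cubes so small that their total volume is at most $2^{-k-2}$, and that $\|K_h(\cdot-x)-K_h(\cdot-x')\|_1\le1/n$ for $x,x'$ in the same cube.

Let $a=\lceil\log n\rceil$. Draw $\lambda_1,\dots,\lambda_M$ independently from $g_+$ or $g_-$, according to $\theta_k$. Let $\mu_k$ spread mass $\lambda_j/n$ uniformly over the $j$th cube. On the event $\sum\lambda_j>2Ma$, whose probability tends to 0, put $\mu_k=0$ instead. Since $Ma/n\to0$, condition (6.1) holds if the $n_k$ grow fast enough.

Let $N_j$ be the number of observations in the $j$th cube. A binomial law with parameters $(n,p)$ is within total variation distance $p$ of the Poisson law with mean $np$. Hence, given the $\lambda_j$, the vector $(N_j)$ is within distance $|\mu_k|\to0$ of a vector of independent Poisson variables with means $\lambda_j$. Since $M5^{-a}\to0$, Lemma 6.2 shows that the laws of $(N_j)$ under the two signs are at distance $o(1)$.

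Given these counts and $P_{k-1}$, the law of the sample does not depend on $\theta_k$. So the joint laws of the sample and $P_{k-1}$ under the two signs are also at distance $o(1)$.

Now put

$$T_n=\Big\|\sum\nolimits'K_h(\cdot-X_i)-(n-Ma)\,K_h*P_{k-1}\Big\|_1,$$

where the sum is over the observations outside the new cubes. This is a function of the sample and $P_{k-1}$ only. By Lemma 6.2 and the Poisson approximation,

$$\sum_j\lambda_j=Ma+O_P(\sqrt{Ma}),\qquad\sum_j|N_j-\lambda_j|=M\gamma_\pm+O_P(\sqrt{Ma}),$$

and $Ma=o(n)$. The new cubes and the old support contribute to $D_n$ on disjoint sets. Hence, for any statistics $r_n$,

$$\sqrt n(D_n-r_n)=\Big(\frac{T_n}{\sqrt n}-\sqrt n\,r_n\Big)+\frac{M\gamma_\pm}{\sqrt n}+o_P(1).$$

The laws of the term in parentheses under the two signs are at distance $o(1)$. On the other hand,

$$M(\gamma_--\gamma_+)/\sqrt n\to c'c_0>0 .$$

If (ii) held, $\mathcal L$ would be invariant under translation by $c'c_0$, which is impossible.

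If all densities on $\mathbf R^d$ are admitted, there is room for the $M$ cubes whatever the bandwidth. The same argument then proves the last assertion of the theorem. $\square$
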